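\documentclass{article}

\usepackage[left=1in, right=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\X}{\mathbb{X}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\St}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{asmpHT}{Assumption~HT}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{\textbf{On the Model-Free Reduction of Average-Cost MDPs to
Discounted MDPs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how long the horizon of a discounted Markov
decision process (MDP) must be if it is to replace an average-cost MDP
whose transitions can be sampled but are otherwise unknown. Suppose that
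a given state is reached within expected time $K$ under every policy. We
construct a discounted MDP that has the original one-step costs, uses one
sampled transition per step, and reproduces average costs to within
$\epsilon$ with horizon $O(K\log(1/\epsilon)/\log\log(1/\epsilon))$. The
vanishing discount approach needs a horizon of order $K/\epsilon$. With a
state-dependent discount factor the construction is exact and has expected
lifetime at most $33K$. Both results hold for Borel state and action
spaces. If there are $m$ state-action pairs, exactness is achieved with a
constant discount factor and horizon $O(K\log(mK)/\log\log(mK))$. Both
horizon bounds are shown to be optimal up to constant factors for large
models. If the recurrent state is replaced with a minorization condition,
then the horizon $K/\epsilon$ cannot be improved.
\end{abstract}

\section{Introduction}

This paper studies reductions of average-cost Markov decision processes
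(MDPs) to discounted MDPs that can be carried out without knowing the
transition probabilities. Such a reduction turns a simulator of the first
MDP into a simulator of the second. We call it \textit{model-free}. Its
main parameter is the \textit{horizon} $(1-\beta)^{-1}$, where $\beta$ is
the resulting discount factor.

When the transition probabilities are known, exact reductions are
available. Ross~\cite{ross} gave one for MDPs with a state that is entered
in one step with probability bounded away from zero, and Gubenko and
\v{S}tatland~\cite{gs} extended it to a general minorization condition.
Akian and Gaubert~\cite{ag}, for finite games, and Feinberg and
Huang~\cite{fh}, for countable and Borel MDPs, assumed only that some
state $\ell$ is reached within expected time $K$. Their transformation,
called HV-AG in \cite{fh}, builds on one due to Hoffman and
Veinott~\cite{veinott} and has horizon $K$. It reweights the transition
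probabilities by a Lyapunov function, whose computation is a dynamic
programming problem on the whole state space; see Akian et al.~\cite{agqs}
for a sampling algorithm based on this transformation.

When only a simulator is available, the usual approach is to keep the
dynamics and to take $\beta$ close to one. To obtain error $\epsilon$ one
then uses a horizon proportional to $1/\epsilon$; see e.g., Jin and
Sidford~\cite{js} and Zurek and Chen~\cite{zc}. General horizon bounds
that guarantee exactly optimal policies are exponential in the size of the
model; see Grand-Cl\'ement and Petrik~\cite{gp}. Alur et al.~\cite{alur}
proposed a framework for sampling-based reductions between optimality
criteria in which the state space may be enlarged. The reductions
considered here are of a similar kind, except that the simulator may be
restarted from a stored state.

For a fixed policy, the question is one of steady-state simulation. Exact
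sampling from regenerative cycles goes back to Asmussen et al.~\cite{agt},
and unbiased estimators are given by Glynn and Rhee~\cite{gr}. The closest
result is due to Lee et al.~\cite{ldl}, who showed that under Ross's
condition a simulator suffices to sample the stationary distribution
exactly. These methods rely on repeated runs having the same law. A
reduction of MDPs cannot rely on this, because the decision-maker in the
new MDP observes the enlarged state and may act differently in different
runs. The reduction must ensure that nothing is gained by doing so.

We give such a reduction under the hitting-time assumption of
\cite{ag, fh}. It adds one stored state and one real number to the state,
and it depends only on $\ell$, $K$, and the desired accuracy. With horizon
$5KR$ its error is at most $R^{-R}$ (Theorem~\ref{thm:disc}), whereas the
vanishing discount approach has error of order $1/R$ at this horizon. If
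the discount factor may depend on the state, then the error is zero and
the expected lifetime is at most $33K$ (Theorem~\ref{thm:exact}). No
compactness or continuity conditions are needed. For finite MDPs, an
exact reduction with a constant discount factor is possible at the price
of a factor $\log(mK)/\log\log(mK)$ in the horizon, and the sets of
optimal actions are preserved (Theorem~\ref{thm:finite}).

These rates are the correct ones. On large state and action sets, every
model-free reduction with horizon $KR$ has error at least $R^{-70R}$, even
if it makes many simulator calls per step (Theorem~\ref{thm:lower}). In
particular, for infinite MDPs there is no exact model-free reduction with
a constant discount factor and bounded expected work. Finally, the
recurrent state is essential. Under the minorization condition of
\cite{gs}, no model-free reduction improves on the vanishing discount
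approach by more than a constant factor (Theorem~\ref{thm:minor}).

Section~\ref{sec:model} describes the model and defines model-free
reductions. The transformation and its properties are presented in
Section~\ref{sec:upper}, where Section~\ref{sec:finite} deals with finite
state and action sets. Section~\ref{sec:lower} contains the lower bounds.

\section{Model description}
\label{sec:model}

Let the \textit{state space} $\X$ and the \textit{action space} $\A$ be
Borel subsets of complete separable metric spaces, and let $A(x)$ be the
set of actions available at $x$. The set of pairs $(x,a)$ with
$a \in A(x)$ is assumed to be Borel and to contain the graph of a Borel
mapping. Transitions are governed by a stochastic kernel $q(dy|x,a)$, and
we write $Qh(x,a) := \int_\X h(y)q(dy|x,a)$. One-step costs $c(x,a)$ are
Borel and are normalized to take values in $[0,1]$.

\subsection{Optimality criterion}

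A \textit{stationary policy} is a stochastic kernel $\phi(da|x)$
concentrated on $A(x)$. Fix a state $\ell \in \X$, and let
\[
  w^\phi := \limsup_{N\to\infty}\frac1N\,
  \E_\ell^\phi\sum_{t=0}^{N-1}c(x_t,a_t), \qquad w := \inf_\phi w^\phi .
\]
Except in Section~\ref{sec:minor}, the following is assumed for a given
constant $K \geq 1$.

\begin{asmpHT}
There is a Borel function $\mu:\X \to [1,K]$ such that
\begin{equation}\label{eq:HT}
  \mu(x) \geq 1 + \int_{\X\setminus\{\ell\}}\mu(y)q(dy|x,a),
  \qquad x \in \X, \ a \in A(x).
\end{equation}
\end{asmpHT}

Let $\tau := \min\{t \geq 1 : x_t = \ell\}$. Iterating \eqref{eq:HT} gives
$\E_x^\phi\tau \leq K$ for all $x$ and $\phi$. Conversely, this bound
implies Assumption~HT if $\X$ is countable, and also for Borel $\X$ under
compactness and setwise continuity conditions
\cite[Propositions~1 and~8]{fh}. The state $\ell$ and the constant $K$ are
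regarded as known, while $q$ and $\mu$ are not.

Under Assumption~HT, for each $\phi$ there is a Borel function $h$ with
$h(\ell) = 0$ and $|h| \leq K$ that satisfies
\begin{equation}\label{eq:poisson}
  w^\phi = \int_{A(x)}\big[c(x,a) + Qh(x,a) - h(x)\big]\phi(da|x),
  \qquad x \in \X.
\end{equation}
Indeed, let $h(x) := \E_x^\phi\sum_{t<\tau}[c(x_t,a_t) - g]$, where
$g \in [0,1]$ is chosen so that $h(\ell) = 0$. Conditioning on the first
step gives \eqref{eq:poisson} with $g$ on the left, and iterating this
equation shows that $g$ is the average cost for every initial state.

\subsection{Model-free reductions}

A \textit{call} to the simulator at a pair $(x,a)$ returns an independent
sample from $q(\cdot|x,a)$. A \textit{model-free reduction}, or simply a
\textit{reduction}, consists of the following objects, none of which
depends on $q$ or $c$:
\begin{enumerate}[(i)]
\item a Borel space $\St$, an initial state $\sigma_1 \in \St$, and a
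  Borel mapping $\sigma \mapsto x(\sigma)$ from $\St$ to $\X$;
\item a Borel function $\omega:\St \to (0,1]$;
\item a randomized procedure that, given $\sigma \in \St$ and
  $a \in A(x(\sigma))$, makes calls at pairs of its choice and returns a
  state $\sigma' \in \St$.
\end{enumerate}
The procedure must terminate almost surely for the kernels $q$ under
consideration. The \textit{reduced MDP} has state space $\St$, action sets
$A(x(\sigma))$, and the transitions generated by the procedure. Its
one-step cost is $\omega(\sigma)c(x(\sigma),a)$, and its discount factor
at $\sigma$ is $1 - \omega(\sigma)$. If $\omega \equiv 1-\beta$, then this
is a $\beta$-discounted MDP with the original costs, whose values are
normalized by $1-\beta$.

It is convenient to view discounting as stopping. At each epoch
$t = 1,2,\dots$ of an \textit{episode}, an action $a_t$ is chosen at
$x_t := x(\sigma_t)$. With probability $\omega(\sigma_t)$ the episode then
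ends; otherwise $\sigma_{t+1}$ is generated. If $T$ is the last epoch,
then the value of a randomized history-dependent policy $\pi$ for the
reduced MDP, and the optimal value, are
\[
  \tilde v^\pi = \E^\pi c(x_T,a_T), \qquad
  \tilde v := \inf_\pi \tilde v^\pi .
\]
A stationary policy $\phi$ for the original MDP is used in the reduced MDP
by drawing $a_t$ from $\phi(\cdot|x_t)$.

The \textit{horizon} of a reduction is $H := \sup_\sigma 1/\omega(\sigma)$.
Its \textit{lifetime} and its \textit{work} are the suprema, over all
$\pi$ and all kernels under consideration, of $\E^\pi T$ and of the
expected number of calls in an episode, respectively. The lifetime does
not exceed the horizon. The reduction has \textit{error at most
$\epsilon$} if, for all these kernels and all $c$,
\begin{equation}\label{eq:error}
  |\tilde v^\phi - w^\phi| \leq \epsilon \ \text{ for every stationary }
  \phi, \qquad\text{and}\qquad \tilde v \geq w - \epsilon .
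\end{equation}
These conditions imply $|\tilde v - w| \leq \epsilon$. The reduction is
\textit{exact} if they hold with $\epsilon = 0$.

\begin{rem}
The vanishing discount approach is the reduction with $\St = \X$, constant
$\omega$, and unchanged transitions. The HV-AG transformation also has the
above form, with $\omega = 1/\mu$, but it is not model-free. Some
normalization of the costs is needed for the horizon to be meaningful,
since discounting can be cancelled by multiplying the cost at epoch $t$ by
$\beta^{-t}$.
\end{rem}

Errors will be estimated by means of the following proposition. The
telescoping in its proof is the one used in potential-based reward shaping
\cite{ng}.

\begin{prp}\label{prp:verify}
Let Assumption~HT hold, and consider a reduction with finite lifetime.
Suppose that for each Borel $h$ with $h(\ell) = 0$ and $|h| \leq K$ there
are bounded Borel functions $\tilde h$ and $e$ such that
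$\tilde h(\sigma_1) = 0$,
\begin{equation}\label{eq:balance}
  (1-\omega(\sigma))\,\E[\tilde h(\sigma')\,|\,\sigma,a] - \tilde h(\sigma)
  = \omega(\sigma)\big[Qh(x,a) - h(x) + e(\sigma,a)\big],
  \qquad x = x(\sigma),
\end{equation}
and $|\E^\pi e(\sigma_T,a_T)| \leq \epsilon$ for all $\pi$. Then the error
is at most $\epsilon$. Moreover, for each $\pi$ the conditional law $\psi$
of $a_T$ given $x_T$ is a stationary policy with
$|\tilde v^\pi - w^\psi| \leq \epsilon$ for all $c$.
\end{prp}
\begin{proof}
By \eqref{eq:balance},
\[
  \E^\pi[\tilde h(\sigma_{t+1});\,T \geq t+1]
  - \E^\pi[\tilde h(\sigma_t);\,T \geq t]
  = \E^\pi[Qh(x_t,a_t) - h(x_t) + e(\sigma_t,a_t);\,T = t].
\]
The left-hand sides sum to zero over $t \geq 1$. Hence
$|\E^\pi[Qh(x_T,a_T) - h(x_T)]| \leq \epsilon$. Take the function $h$
associated with $\psi$ in \eqref{eq:poisson}, and integrate that equation
with respect to the law of $x_T$. This gives
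$|\tilde v^\pi - w^\psi| \leq \epsilon$, and so
$\tilde v \geq w - \epsilon$. If $\pi$ is a stationary policy $\phi$ for
the original MDP, then one can take $\psi = \phi$, because $\omega$ does
not depend on the action.
\end{proof}

\section{Reductions for MDPs with a recurrent state}
\label{sec:upper}

Section~\ref{sec:transf} defines the transformation, in a version with a
constant discount factor and a version with a variable one. They are
analyzed in Section~\ref{sec:results}. In Section~\ref{sec:finite} the
constant version is made exact for finite MDPs.

\subsection{Splitting transformation}
\label{sec:transf}

Discounting reduces the weight of the later part of an excursion from
$\ell$. The transformation stores the weight that would be lost and
simulates it after the current excursion has ended. Its elementary
operations are the splitting and Russian roulette of particle simulation;
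see Kahn and Harris~\cite{kh}.

The states are triples $\sigma = (x,y,s)$, where $x = x(\sigma)$ is the
\textit{current} state, $y \in \X$ is the \textit{stored} state, and
$s \in [s_0,1)$ is their total weight. The initial state is
$\sigma_1 := (\ell,\ell,s_0)$. The stopping probability
$\omega = \omega(s)$ is a nonincreasing function of $s$ with
$\omega(s_0) = s_0$. The current state carries the weight $\omega$, and
the stored state carries the weight $s-\omega$. Given an action $a$, one
call is made at $(x,a)$. Let $x'$ be its result.
\begin{enumerate}[(a)]
\item If $x' \neq \ell$, let $u := s/(1-\omega)$. The next state is
  $(x',y',u)$, where $y' = y$ with probability
  \[
    \frac{s-\omega}{(1-\omega)(u-\omega(u))}
    = \frac{s-\omega}{s-(1-\omega)\omega(u)} \in [0,1],
  \]
  and $y' = x'$ otherwise.
\item If $x' = \ell$, let $u := (s-\omega)/(1-\omega) \leq s$ and
  $s' := \max\{u,s_0\}$. The next state is $(y,y,s')$ with probability
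  $u/s'$, and is $\sigma_1$ otherwise.
\end{enumerate}
For a bounded Borel function $h$ with $h(\ell) = 0$, define
\begin{equation}\label{eq:htilde}
  \tilde h(x,y,s) := \omega(s)h(x) + (s-\omega(s))h(y).
\end{equation}
In both cases the probabilities are chosen so that
$(1-\omega)\E[\tilde h(\sigma')\,|\,\sigma,a,x'] = \omega h(x') +
(s-\omega)h(y)$. Therefore rules (a) and (b) satisfy \eqref{eq:balance}
with $e = 0$. It remains to keep the weight $s$ bounded, and we do this in
two ways.

\paragraph{Constant version.}
For an integer $R \geq 2$, let
\[
  H := 5KR, \qquad \omega \equiv s_0 := 1/H, \qquad \beta := 1-1/H,
  \qquad \bar s := Rs_0 = 1/(5K).
\]
If $u > \bar s$ in case (a), we say that an \textit{overflow} occurs, and
the next state $(x',y',u)$ is replaced with $(x',y',\bar s)$. Thus
$s \in [s_0,\bar s]$.

\paragraph{Variable version.}
Let $s_0 := 1/(11K)$ and $\omega(s) := 2s_0 - s$ for $s \in [s_0,2s_0)$.
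In case (a),
\begin{equation}\label{eq:step}
  u - s = \frac{s\omega}{1-\omega} \leq \frac{2s_0\omega}{1-s_0}
  \leq \frac{\omega}{5K}.
\end{equation}
Hence $u < 2s_0$, and no truncation is needed.

\subsection{Results}
\label{sec:results}

The next lemma shows that no policy can keep the weight large for long.
Let $\rho := 1 + 1/(4K)$, and note that $(1-1/(5K))^{-1} \leq \rho$.

\begin{lem}\label{lem:drift}
Let Assumption~HT hold. Define $\xi := (s/s_0)^R$ for the constant version
and $\xi := s_0/\omega(s)$ for the variable version. Then for every policy
$\pi$ and every $N \geq 1$,
\begin{equation}\label{eq:moment}
  \sum_{t=1}^N \E^\pi[\xi_t;\,T \geq t]
  \leq 3\sum_{t=1}^N\PP^\pi(T \geq t).
\end{equation}
\end{lem}
\begin{proof}
We have $\xi \geq 1$ and $\xi_1 = 1$. We first check that the next value
$\xi'$ satisfies
\begin{equation}\label{eq:xi}
  \xi' \leq \rho\xi \ \text{ in case (a)}, \qquad
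  \xi' \leq \max\{1,\rho\xi/2\} \ \text{ in case (b)}.
\end{equation}
For the constant version, $\beta^R \geq 1-1/(5K)$, which gives the first
inequality. In case (b), $u/s = (1-s_0/s)/\beta \leq (1-1/R)/\beta$, and
$(1-1/R)^R \leq 1/2$ gives the second. For the variable version, the first
inequality follows from \eqref{eq:step}. In case (b),
$s - u = \omega(1-s)/(1-\omega) \geq \omega(1-2s_0)$, so
$2s_0 - u \geq 2\omega(1-s_0) \geq 2\omega/\rho$.

Let $\Phi := (\xi-1)(1+\mu(x)/K)$, where the second factor lies in
$[1,2]$. By \eqref{eq:xi}, in case (a)
\[
  \Phi' \leq \rho(\xi-1)\big(1+\mu(x')/K\big) + 2(\rho-1).
\]
In case (b), $\xi'-1 \leq \rho(\xi-1)/2$ because $\rho \leq 2$, and hence
$\Phi' \leq \rho(\xi-1)$. It follows from \eqref{eq:HT} that, for every
action,
\begin{align*}
  \E[\Phi'\,|\,\sigma,a]
  &\leq \rho(\xi-1)\Big(1+\frac{\mu(x)-1}{K}\Big) + \frac{1}{2K} \\
  &\leq \rho\Big(1-\frac{1}{2K}\Big)\Phi + \frac{1}{2K}
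  \leq \Big(1-\frac{1}{4K}\Big)\Phi + \frac{1}{2K}.
\end{align*}
The numbers $F_t := \E^\pi[\Phi_t;\,T \geq t]$ are therefore finite and
satisfy $F_1 = 0$ and
\[
  F_{t+1} \leq \Big(1-\frac1{4K}\Big)F_t + \frac1{2K}\PP^\pi(T \geq t).
\]
Summation gives $\sum_{t \leq N}F_t \leq 2\sum_{t \leq N}\PP^\pi(T \geq t)$.
Since $\xi \leq 1+\Phi$, this proves \eqref{eq:moment}.
\end{proof}

\begin{thm}\label{thm:disc}
Under Assumption~HT, the constant version is a model-free reduction to a
discounted MDP with discount factor $1-1/(5KR)$. It makes one call per
transition, and its error is at most $R^{-R}$.
\end{thm}
\begin{proof}
An overflow is possible only if $s > \beta\bar s$, in which case
$\xi > (\beta R)^R \geq \frac45R^R$. Since $\E^\pi T = H$,
Lemma~\ref{lem:drift} yields
\begin{equation}\label{eq:overflow}
  \sum_{t=1}^\infty\PP^\pi(s_t > \beta\bar s,\ T \geq t) \leq 4HR^{-R}.
\end{equation}
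Multiplying by $\omega = 1/H$ gives
$\PP^\pi(s_T > \beta\bar s) \leq 4R^{-R}$.

Let $h(\ell) = 0$ and $|h| \leq K$. Truncation at an overflow changes
$\tilde h(\sigma')$ by at most $(u-\bar s)K$, and
$\beta(u-\bar s) = s-\beta\bar s \leq \omega\bar s$. Thus
\eqref{eq:balance} holds with
\[
  |e(\sigma,a)| \leq \bar sK\,\one\{s > \beta\bar s\}
  = \tfrac15\one\{s > \beta\bar s\}.
\]
Hence $|\E^\pi e(\sigma_T,a_T)| \leq R^{-R}$, and
Proposition~\ref{prp:verify} applies.
\end{proof}

\begin{thm}\label{thm:exact}
Under Assumption~HT, the variable version is an exact model-free
reduction. It makes one call per transition, and its lifetime is at most
$33K$.
\end{thm}
\begin{proof}
Let $L_N := \sum_{t \leq N}\PP^\pi(T \geq t)$. Since $1/\xi = \omega/s_0$,
\[
  \sum_{t=1}^N\E^\pi[1/\xi_t;\,T \geq t]
  = \frac{1}{s_0}\PP^\pi(T \leq N) \leq 11K.
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:drift},
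$L_N^2 \leq 3L_N\cdot 11K$. Therefore $\E^\pi T \leq 33K$. Exactness
follows from Proposition~\ref{prp:verify} with $e = 0$.
\end{proof}

\begin{rem}
By Proposition~\ref{prp:verify}, a $\delta$-optimal policy for the reduced
MDP yields a stationary policy $\psi$ for the original MDP that is
$(\delta+2R^{-R})$-optimal in Theorem~\ref{thm:disc} and $\delta$-optimal
in Theorem~\ref{thm:exact}. Since $\psi$ does not depend on $c$, the
reductions apply equally to problems with several criteria or with
constraints.
\end{rem}

\subsection{Finite state and action sets}
\label{sec:finite}

In this section the number $m$ of state-action pairs is finite. The error
in Theorem~\ref{thm:disc} is removed by switching, at an overflow, to an
exact simulation of a uniformized HV-AG transformation. This simulation is
expensive but is rarely needed. A rarely used expensive branch serves a
similar purpose in the perfect samplers of G\"obel et al.~\cite{glmp} for
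known Markov chains.

The function $\mu$ cannot be determined from finitely many calls. It is
enough, however, to have a bounded unbiased estimator of some Lyapunov
function. Let $W := 11000\,(mK)^4$.

\begin{lem}\label{lem:mu}
Let Assumption~HT hold. Using at most $W-1$ calls, one can generate a
random function $\hat\mu:\X \to [0,4K]$ whose mean $\bar\mu$ satisfies
\begin{equation}\label{eq:mubar}
  \bar\mu(x) \geq 2 + \sum_{y \neq \ell}q(y|x,a)\bar\mu(y),
  \qquad x \in \X, \ a \in A(x).
\end{equation}
\end{lem}
\begin{proof}
Make $J := \lceil 104^2K^4m^3\rceil$ calls at each pair, and let $\hat q$
be the empirical kernel. Let $\hat\mu$ be the least solution in
$[0,4K]^\X$ of the inequalities
$\hat\mu(x) \geq 3 + \sum_{y \neq \ell}\hat q(y|x,a)\hat\mu(y)$, and let
$\hat\mu := 0$ if there is no solution. Put
$\Delta := \max_{x,a}\sum_y|\hat q(y|x,a) - q(y|x,a)|$. Then
$\E\Delta \leq m\sqrt{m/J}$, so $\PP(\Delta > 1/(8K)) \leq 1/(13K)$.

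If $\Delta \leq 1/(8K)$, then the inequalities have the solution $4\mu$,
and consequently
$\hat\mu(x) - \sum_{y \neq \ell}q(y|x,a)\hat\mu(y) \geq 5/2$. This
difference is always at least $-4K$. Its mean is therefore at least
$5/2 - (5/2+4K)/(13K) \geq 2$.
\end{proof}

We modify the constant version by adding a state $[x]$ for each
$x \in \X$, with $x([x]) := x$ and $\omega([x]) := 1/H$. At an overflow,
the triple $(x',y',u)$ is no longer truncated. Instead, let $z := x'$ with
probability $s_0/u$ and $z := y'$ otherwise, and generate an independent
$\hat\mu$. The next state is $[z]$ with probability $u\hat\mu(z)$, and is
$\sigma_1$ otherwise. This is possible because
$u \leq \bar s/\beta \leq 1/(4K)$. From $[x]$ under the action $a$, the
next state is $[y]$ with probability
\begin{equation}\label{eq:pbar}
  \bar p(y) := \frac{\one\{y \neq \ell\}\,q(y|x,a)\bar\mu(y)
  + \one\{y = x\}\,(H-\bar\mu(x))}{H-1},
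\end{equation}
and is $\sigma_1$ otherwise. By \eqref{eq:mubar},
$\sum_y\bar p(y) \leq 1-1/(H-1)$.

To sample from \eqref{eq:pbar} we use the Bernoulli factory of
Huber~\cite[Theorem~1]{huber}. Given $\gamma > 1$, $\delta \in (0,1)$, and
a coin with unknown success probability $r \leq (1-\delta)/\gamma$, it
produces a coin with success probability $\gamma r$ using at most
$9.5\gamma/\delta$ flips in expectation.

\begin{lem}\label{lem:factory}
A transition from $[x]$ can be generated, without knowledge of $q$, with
at most $20HW$ calls in expectation.
\end{lem}
\begin{proof}
A \textit{trial} generates $\hat\mu$ and tosses a fair coin. On heads it
draws $y$ from $q(\cdot|x,a)$ and returns $y$ with probability
$\one\{y \neq \ell\}\hat\mu(y)/H$. On tails it returns $x$ with
probability $1-\hat\mu(x)/H$. If nothing is returned, the trial fails. A
trial makes at most $W$ calls and returns $y$ with probability
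$\bar p(y)/\gamma$, where $\gamma := 2H/(H-1) < 3$.

Let $r$ be the probability that a trial succeeds. Huber's factory with
$\delta = 1/(H-1)$ gives a coin with success probability
$\gamma r = \sum_y\bar p(y)$ from at most $19H$ trials in expectation. If
this coin fails, move to $\sigma_1$. Otherwise run new trials until one
returns a state $y$, and move to $[y]$. The last stage adds
$\gamma r/r < 3$ trials in expectation.
\end{proof}

According to \cite[Theorem~16]{fh}, for a finite MDP satisfying
Assumption~HT there is a function $h^*$ with $h^*(\ell) = 0$ such that
\begin{equation}\label{eq:acoe}
  w + h^*(x) = \min_{a \in A(x)}\big[c(x,a) + Qh^*(x,a)\big],
  \qquad x \in \X.
\end{equation}
Let $A^*(x)$ denote the set of actions attaining this minimum.

\begin{thm}\label{thm:finite}
Let Assumption~HT hold, and let the integer $R \geq 2$ satisfy
$R^{R-3} \geq 2\cdot10^8m^4K^7$. Then:
\begin{enumerate}[(i)]
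\item the modified transformation is an exact model-free reduction to a
  discounted MDP with horizon $H = 5KR$;
\item its work is at most $H$, that is, at most one call per epoch on
  average;
\item the set of optimal actions at each state $\sigma$ of the discounted
  MDP is $A^*(x(\sigma))$.
\end{enumerate}
\end{thm}
\begin{proof}
Extend \eqref{eq:htilde} by $\tilde h([x]) := h(x)/\bar\mu(x)$. After an
overflow, the conditional mean of $\tilde h(\sigma')$ is
$s_0h(x') + (u-s_0)h(y')$, which is the value of $\tilde h$ at the
untruncated triple. By \eqref{eq:pbar},
\[
  \beta\,\E[\tilde h(\sigma')\,|\,[x],a]
  = \frac1H\Big[Qh(x,a) + (H-\bar\mu(x))\frac{h(x)}{\bar\mu(x)}\Big]
  = \tilde h([x]) + \frac{Qh(x,a)-h(x)}{H}.
\]
So \eqref{eq:balance} holds at all states with $e = 0$, for every $h$ with
$h(\ell) = 0$. Proposition~\ref{prp:verify} gives (i).

Put $\xi := 1$ and $\Phi := 0$ at the added states. All new transitions
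lead to states with $\Phi = 0$, so Lemma~\ref{lem:drift} and
\eqref{eq:overflow} remain valid. Thus the expected number of overflows in
an episode is at most $4HR^{-R}$. Each overflow requires at most $W$
additional calls. It is followed by $H$ epochs in expectation, each of
which requires at most $20HW$ calls in expectation. The expected number of
additional calls is hence at most $84H^3WR^{-R} \leq 1$. Rules (a) and (b)
make at most $\E^\pi(T-1) = H-1$ calls in expectation, and (ii) follows.

Finally, let $f := w + \tilde h^*$. By \eqref{eq:balance}, with
$x = x(\sigma)$,
\[
  (1-\beta)c(x,a) + \beta\,\E[f(\sigma')\,|\,\sigma,a] - f(\sigma)
  = (1-\beta)\big[c(x,a) + Qh^*(x,a) - h^*(x) - w\big].
\]
In view of \eqref{eq:acoe}, $f$ is a bounded solution of the discounted
optimality equation. It is therefore the value function, and the displayed
equality implies (iii).
\end{proof}

\section{Lower bounds}
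\label{sec:lower}

Section~\ref{sec:lowerHT} shows that the horizons in
Theorems~\ref{thm:disc} and~\ref{thm:finite} have the optimal order.
Section~\ref{sec:minor} treats the minorization condition. Throughout,
$A(x) = \A$ for all $x$. The proofs use large state and action sets, and
they use only the requirement $\tilde v \geq w-\epsilon$ in
\eqref{eq:error}. An \textit{operation} means either a call or a decision
epoch.

\subsection{MDPs with a recurrent state}
\label{sec:lowerHT}

In the MDPs constructed below, an excursion from $\ell$ can be extended
only by secret actions, which the reduction learns from the
decision-maker. The value of the reduced MDP is nearly a multi-affine
function of the probabilities with which these actions are disclosed. We
extrapolate this function to the point at which they are always disclosed.

\begin{thm}\label{thm:lower}
Let $K \geq 16$, $R \geq 2$, and $C \geq 1$ be integers, and suppose each
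of $\X$ and $\A$ has at least $(C+K^2)^3R^{450R}$ elements. Consider a
model-free reduction for the kernels satisfying Assumption~HT, with
horizon at most $KR$, work at most $C$, and error at most $\epsilon$. Then
$\epsilon > R^{-70R}$.
\end{thm}
\begin{proof}
Let
\[
  N := \lceil 6KR\ln R\rceil, \quad D := N+1, \quad G := 1+\frac{2D}{K},
  \quad M := (C+K^2)R^{150R}, \quad p := 1-\frac4K.
\]
Then $G \leq 5/4 + 12R\ln R \leq R^5$ and $D \leq KR^5 < M$. We may thus
suppose that $\A$ contains $0,1,\dots,M$, and that $\X\setminus\{\ell\}$
contains all triples $(d,i,j)$ with $1 \leq d \leq D$ and
$1 \leq i,j \leq M$.

\smallskip\noindent\textit{Step 1: a random MDP.}
Call $(d,i)$ a \textit{cell} of level $d$. Give each cell a
\textit{password} and a \textit{key}, both uniform on $\{1,\dots,M\}$.
Each cell of level $d < D$ is \textit{open} with probability $p$, and all
other cells are \textit{closed}. All these choices are independent. The
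state $(d,i,j)$ is \textit{genuine} if $j$ is the password of its cell.
Transitions and costs are as follows.
\begin{enumerate}[(1)]
\item Every action at $\ell$ leads to a uniformly chosen genuine state of
  level $1$. At the genuine state of an open cell, the key leads to a
  uniformly chosen genuine state of the next level. These actions cost $0$.
\item Every other action at a genuine state of level $d$ costs
  $(1+2d/K)/G$. It leads to $\ell$ with probability $2/K$, and otherwise
  leaves the state unchanged.
\item At all remaining states, every action costs $0$ and leads to $\ell$.
\end{enumerate}
Let $h$ be the level, with $h(\ell) = 0$. At $\ell$ and at genuine states,
$Gc = 1 + h - Qh$. Hence $w^\phi = 1/G$ for every $\phi$.

Call the MDP \textit{good} if each level has at least $2M/K$ closed cells.
By Chebyshev's inequality, this fails with probability at most $DK/M$. A
good MDP satisfies \eqref{eq:HT} with $\mu = K$ at $\ell$ and at the
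genuine states of open cells, $\mu = K/2$ at the other genuine states, and
$\mu = 1$ elsewhere. Applying \eqref{eq:error} to the costs $c$ and $1-c$,
we obtain for every good MDP
\begin{equation}\label{eq:flat}
  |\tilde v^\pi - 1/G| \leq \epsilon \qquad \text{for all } \pi.
\end{equation}

For $b \in \{0,1\}^N$, define the policy $\pi_b$ as follows. Suppose
$t \leq N$ and $x_t$ is genuine. If $x_t$ occurred at an earlier epoch,
the action chosen then is repeated. If not, the key is chosen when
$b_t = 1$ and the cell is open. In all other cases the action is $0$.

\smallskip\noindent\textit{Step 2: removal of lucky guesses.}
A cell is \textit{exposed} once a call of type (1) has returned its
genuine state, and a key is \textit{exposed} once the policy has chosen
it. Define an \textit{ideal} episode by making two changes. First, the
simulator, the policy, and the cost treat all states of unexposed cells as
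not genuine. Second, at the genuine state of an exposed cell whose key is
not exposed, the simulator treats every action as being of type (2). The
cost of an ideal episode that does not end is defined to be $0$.

Run the real and the ideal episodes with the same random variables. They
agree until an operation involves the genuine state of an unexposed cell
as its argument, or a call uses the unexposed key at the genuine state of
an exposed cell. The ideal episode never inspects unexposed passwords or
keys. So each of its operations has probability at most $1/M$ of being
such a guess. For a good MDP, the real episode has at most $C+KR$
operations in expectation. Apply Markov's inequality at the threshold
$\sqrt{(C+KR)M}$. The probability that the MDP is not good or that the two
episodes differ is then at most
\[
  \delta := \frac{DK}{M} + 2\sqrt{\frac{C+KR}{M}}
  \leq R^{5-150R} + 2R^{1/2-75R} < R^{-70R}.
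\]

\smallskip\noindent\textit{Step 3: extrapolation.}
In an ideal episode, a cell of level $d+1 \geq 2$ can be exposed only
after a key of level $d$ has been chosen. Hence the cells exposed before
the action at epoch $t$ have levels at most $t$, and level $D$ plays no
role in the first $N$ decisions. Moreover, whether a cell is open is not
inspected before the policy first meets its genuine state after exposure.

For $(p_1,\dots,p_N) \in [0,1]^N$, consider the ideal episode in which, at
such a first meeting at epoch $t \leq N$, the key is chosen if an
independent coin with success probability $p_t$ succeeds. Chosen keys act
as in (1). Let $F(p_1,\dots,p_N)$ be its expected cost. The function $F$
is affine in each variable. By the preceding paragraph, $F(pb)$ is the
expected cost of the ideal episode under $\pi_b$. Thus \eqref{eq:flat} and
Step~2 give $|F(pb) - 1/G| \leq \epsilon+\delta$ for all
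$b \in \{0,1\}^N$. An affine function $f$ satisfies
$f(1) = f(p)/p - (1-p)f(0)/p$. Applying this in each variable yields
\begin{equation}\label{eq:extrap}
  |F(1,\dots,1) - 1/G|
  \leq (\epsilon+\delta)\Big(\frac{2-p}{p}\Big)^N
  \leq (\epsilon+\delta)\exp(11N/K)
  \leq 2(\epsilon+\delta)R^{66R}.
\end{equation}

If all $p_t$ equal $1$, then every action chosen in the first $N$ epochs
costs $0$. Since $\omega \geq 1/(KR)$ on all of $\St$, epoch $N+1$ is
reached with probability at most $\exp(-N/(KR)) \leq R^{-6} \leq 1/(2G)$.
Hence $F(1,\dots,1) \leq 1/(2G)$. By \eqref{eq:extrap},
$\epsilon+\delta \geq R^{-66R}/(4G) \geq 2R^{-70R}$, and the theorem
follows.
\end{proof}

Let $\lambda(u) := \ln u/\ln\ln u$. The constants implicit in the next
statement are absolute.

\begin{cor}
Let $K \geq 16$ be an integer, and consider model-free reductions for the
kernels satisfying Assumption~HT.
\begin{enumerate}[(i)]
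\item Let $\X$ and $\A$ be infinite. As $\epsilon \to 0$, the optimal
  horizon among reductions with finite work and error at most $\epsilon$
  is $\Theta(K\lambda(1/\epsilon))$. No exact reduction has both finite
  work and finite horizon.
\item Let $|\X| = |\A| = n \geq K^{12}$. As $n \to \infty$, the optimal
  horizon among exact reductions with work at most $n^{1/6}$ is
  $\Theta(K\lambda(n))$.
\end{enumerate}
\end{cor}
\begin{proof}
For (i), apply Theorem~\ref{thm:disc} with the least $R$ such that
$R^{-R} \leq \epsilon$, and Theorem~\ref{thm:lower} with the greatest $R$
such that $R^{-70R} \geq \epsilon$. For (ii), Theorem~\ref{thm:finite}
with $m = n^2$ gives horizon and work $O(K\lambda(n))$, which is below
$n^{1/6}$ for large $n$. For the lower bound, apply
Theorem~\ref{thm:lower} with $C = \lceil n^{1/6}\rceil$ and the greatest
$R$ such that $27R^{450R} \leq \sqrt n$.
\end{proof}

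\begin{rem}
For a known model, a uniform bound on the expected lifetime can be
converted into a constant discount factor with a horizon of the same size
\cite[Section~3]{fh}. By Theorem~\ref{thm:exact} and statement (i), this
fails for model-free reductions: an exact one can have lifetime and work
$O(K)$, while its horizon must be infinite.
\end{rem}

\subsection{MDPs satisfying a minorization condition}
\label{sec:minor}

We now replace Assumption~HT with the condition that $\X$ is finite and
\begin{equation}\label{eq:minor}
  q(y|x,a) \geq \frac{1}{K|\X|}, \qquad x,y \in \X, \ a \in \A.
\end{equation}
If $q$ is known, then there is an exact reduction with horizon $K$
\cite{gs}. The vanishing discount approach with horizon $H$ has error at
most $K/H$. Indeed, under \eqref{eq:minor} the transition operator of a
stationary policy contracts the span by the factor $1-1/K$, so
\eqref{eq:poisson} has a solution $h$ with span at most $K$. Further,
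$\E^\pi[Qh(x_T,a_T) - h(x_T)] = \E^\pi[Qh(x_T,a_T) - h(x_1)]/H$, and one
concludes as in Proposition~\ref{prp:verify}. The following theorem shows
that this order is optimal, even for variable discount factors.

\begin{thm}\label{thm:minor}
Let $L \geq K \geq 2$ and $C \geq 1$, and let $|\X| = |\A| = 2M$, where
$M$ is sufficiently large in terms of $L$ and $C$. Every model-free
reduction for the kernels satisfying \eqref{eq:minor}, with lifetime at
most $L$ and work at most $C$, has error at least $K/(100L)$.
\end{thm}
\begin{proof}
Identify both $\X$ and $\A$ with $\{1,\dots,M\}\times\{-1,1\}$. Let
$\chi(i)$ and $\chi(x,j)$, for $x \in \X$ and $1 \leq i,j \leq M$, be
independent uniform signs. For $x = (i,\kappa)$ and $a = (j,\kappa')$, put
$\eta(x) := \kappa\chi(i)$ and $\theta(x,a) := \kappa'\chi(x,j)$. We call
$i$ the \textit{index} of $x$, and $(x,j)$ the \textit{index} of $(x,a)$.
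With $\alpha := 2/K$, define
\[
  q(y|x,a) := \frac{1 + \eta(y)\big[(1-\alpha)\eta(x)
  + \alpha\theta(x,a)/2\big]}{2M}, \qquad
  c(x,a) := \frac12 + \frac{\eta(x) - \theta(x,a)/2}{3}.
\]
Then \eqref{eq:minor} holds and
$Q\eta = (1-\alpha)\eta + \alpha\theta/2$. Hence
$c = 1/2 + (\eta - Q\eta)/(3\alpha)$, and $w = 1/2$.

Let $B_t := \min\{t/(4L),1/2\}$, and define $b_t$ by
$B_t = (1-\alpha)B_{t-1} + \alpha b_t$. Then $B_{t-1} \leq b_t \leq 1$,
and $b_t - B_{t-1} = K/(8L)$ for $t \leq 2L$. At epoch $t$, let the policy
$\pi$ draw $j$ uniformly and draw an independent sign with mean $b_t$. It
chooses the action $(j,\kappa')$ for which $\theta$ equals this sign.

Say that a \textit{repeat} occurs if the simulator or the policy draws an
index that has already appeared in the episode. For every $J \geq 1$, this
has probability at most $2J^2/M + (C+L)/J$. So the probability of a repeat
tends to zero as $M \to \infty$, uniformly over the reductions considered.

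The \textit{record} of an episode consists of its calls, their results,
the states $\sigma_t$, the actions $a_t$, and $T$. When a new index is
drawn, its value of $\chi$ is uniform and independent of the past. The
visible coordinate $\kappa$ or $\kappa'$ is therefore uniform and
independent of the values of $\eta$ and $\theta$ generated so far,
including the new one. Consequently, conditionally on a record without
repeats, these values can be generated in order of first appearance as
follows. The sign has mean $0$ if its index is introduced by the
reduction, and mean $b_t$ if it is introduced by the policy at epoch $t$.
For the result of a call at $(x,a)$, it has mean
$(1-\alpha)\eta(x) + \alpha\theta(x,a)/2$ given the earlier signs. Denote
expectation conditional on such a record by $\E'$.

We claim that $|\E'\eta(y)| \leq B_t/2$ whenever the index of $y$ appears
before $a_{t+1}$ is chosen. The proof is by induction on the order of
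appearance. Only the result $y$ of a call at some pair $(x,a)$ needs to be
considered. If the index of $(x,a)$ was introduced by the reduction, then
$\E'\theta(x,a) = 0$ and $|\E'\eta(y)| \leq |\E'\eta(x)| \leq B_t/2$. If
it was introduced by the policy at an epoch $k \leq t$, then $x = x_k$,
and
\[
  |\E'\eta(y)| \leq (1-\alpha)B_{k-1}/2 + \alpha b_k/2
  = B_k/2 \leq B_t/2.
\]
This proves the claim.

It follows that $\E'c(x_T,a_T) \leq 1/2 - (b_T - B_{T-1})/6$. Since
$\PP^\pi(T \leq 2L) \geq 1/2$, the mean of $\tilde v^\pi$ over $\chi$ is
at most $1/2 - K/(96L) + o(1)$ as $M \to \infty$. For large $M$, some
realization of $\chi$ therefore has $\tilde v \leq w - K/(100L)$.
\end{proof}

\end{document}
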